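# Understanding the Memory–Sample Tradeoff of Parity Learning under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity learning is the standard example of a task in which a shortage of memory must be paid for with samples. Suppose that the secret has $n$ bits and each label is correct with probability $(1+\varepsilon)/2$. It was recently shown that a one-pass learner needs $\Omega(n^2/\varepsilon^2)$ bits or exponentially many samples. This identifies one end of the tradeoff, but does not say how many samples a smaller memory requires. We determine the tradeoff up to constant factors in the memory. Learning from $2^{n-m}$ samples takes
$$\Theta\!\left(\frac{m^2}{\varepsilon}+\frac{m^3}{n\varepsilon^2}\right)$$
bits, for every $m$ from a constant multiple of $\sqrt{n\log(2n/\varepsilon)}$ up to the point where only $O(n/\varepsilon^2)$ samples remain. In particular, for $\varepsilon\ge2^{-o(n)}$, a learner with $o(n^2/\varepsilon^2)$ bits needs $2^{(1-o(1))n}$ samples, as brute force does. The natural interpolation $m^2/\varepsilon^2$ is false, and for $m\le\varepsilon n$ label noise costs only a factor of $1/\varepsilon$.

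## 1 Introduction

A learner that cannot store its data may need much more of it. Raz (2016) proved that learning an $n$-bit parity from a stream requires quadratic memory or exponentially many samples. Garg, Kothari, Liu and Raz (2021) considered labels of bias $\varepsilon$. They raised the memory bound to $\Omega(n^2/\varepsilon)$ and conjectured $\Omega(n^2/\varepsilon^2)$, which is the cost of storing enough samples to identify the secret. Two recent preprints prove this conjecture (arXiv:2612.49123; arXiv:2612.50783).

These results leave the tradeoff itself open. Testing candidates one at a time takes about $2^n$ samples and very little memory, while the lower bound of arXiv:2612.50783 applies up to $2^{bn}$ samples for fixed $b<1/2$. How much memory does it take to beat brute force by a factor of $2^m$? A natural guess is $m^2/\varepsilon^2$, since one can enumerate all but $O(m)$ coordinates and solve for the rest.

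We answer this question, and the guess turns out to be wrong. Our contributions are the following.

(1) We give a learner that uses $2^{n-m}$ samples and $O(m^2/\varepsilon+m^3/(n\varepsilon^2))$ bits. It prunes a search tree with tests that even the true secret rarely passes. Such tests must be repeated many times, but each repetition stores few samples.

(2) We prove a matching lower bound for all one-pass learners, even those with success probability $2^{-m/200}$. The main difficulty is that the stream can be almost as long as the number of secrets, so the proof can lose its length only once.

## 2 Related Works

Shamir (2014) and Steinhardt, Valiant and Wager (2016) initiated this line of memory lower bounds, and the latter posed the parity problem. Following Raz (2016), general techniques were developed by Raz (2017) and by Garg, Raz and Tal (2018). Other extensions allow several passes (Lyu, Tal, Wu and Yang, 2023; arXiv:2612.46031) or quantum memory (arXiv:2612.45339). For parity, these results conclude that $2^{\Omega(n)}$ samples are needed. We know of no earlier result that gives the dependence of the memory on $m$.

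The closest works are the three papers on noisy labels mentioned above. Our theorem recovers the $\Omega(n^2/\varepsilon^2)$ bound at $m=\Theta(n)$ without using it. Dagan and Shamir (2018) obtain tradeoffs that are linear in the number of hypotheses, in a weak-signal regime that for parities means exponentially small $\varepsilon$. Like them, we combine orthogonality with a bound on total information.

Several of our tools have earlier sources. Removing secrets whose likelihood has become large, and measuring progress toward a target state, come from Raz (2017). Garg et al. (2021) made the exponent of that measure depend on $\varepsilon$. Revealing a few coordinates so that the others look random is the idea of presampling (Unruh, 2007). Lemma 16 is in the spirit of Chang's lemma (Chang, 2002), and uses multiplicative weights with sleeping experts (Freund, Schapire, Singer and Warmuth, 1997). On the algorithmic side, Hellman and Cover (1970) used rare events to test hypotheses with finite memory. Waiting for samples with many zero coordinates is a standard dimension reduction (Esser, Kübler and May, 2017).

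## 3 An Algorithmic Perspective

### 3.1 Setup

**Basic Data Assumption.** The secret $X$ is uniform on $\mathbb F_2^n$. For a sample $z=(a,b)\in\mathcal Z=\mathbb F_2^n\times\mathbb F_2$, put $y_x(z)=(-1)^{b+\langle a,x\rangle}$. Given $X=x$, the samples $z_1,z_2,\dots$ are independent with law
$$P_x(z)=\frac{1+\varepsilon y_x(z)}{|\mathcal Z|},\qquad 0<\varepsilon\le1 .$$

**Learners.** We use the branching-program model.

**Definition 1 (Learner).** A learner with $S$ bits has at most $2^S$ states. It reads each sample once, and may update its state by an arbitrary randomized, time-dependent rule. It succeeds if its output, a function of the final state, equals $X$. We write $S^*(m)$ for the least memory that allows success probability $2/3$ with $2^{n-m}$ samples.

**Remarks**: (a) Since $X$ is uniform, a lower bound may fix the learner's randomness. (b) Early stopping can be simulated with $n+1$ more bits.

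**Others.** Logarithms are binary unless written $\ln$. The following assumption holds throughout.

**Assumption 2 (Range).** The integer $m\le n$ satisfies $m^2\ge C_0\,n\log(2n/\varepsilon)$ for a sufficiently large absolute constant $C_0$.

**Remarks**: (a) It follows that $m\ge C_0\log(2n/\varepsilon)$, so each fixed polynomial in $n/\varepsilon$ appearing below is at most $2^{m/100}$. (b) Additive terms $O(n)$ in the memory are negligible.

### 3.2 A Warm-up Analysis

To *verify* a candidate $x$, average $y_x$ over $\lceil16n/\varepsilon^2\rceil$ fresh samples and accept if the average is at least $\varepsilon/2$. By Hoeffding's inequality, this errs with probability at most $e^{-2n}$.

To beat brute force, we must discard most candidates before verification. Split the secret into blocks of $\Theta(m)$ bits. Once the earlier blocks have been guessed, a sample that vanishes on the later blocks can be stored in $O(m)$ bits. An ordinary test that keeps the correct value of a block and a $2^{-g}$ fraction of the wrong ones stores about $g/\varepsilon^2$ samples. The values of $g$ must add up to $m$, so the total memory is of order $m^2/\varepsilon^2$.

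However, only the *ratio* of the two passing probabilities matters, provided that the test can be repeated. If the correct value may pass with probability as low as $2^{-m}$, a ratio of $2^g$ needs only $O(g/\varepsilon+g^2/(m\varepsilon^2))$ samples. Because the second term is quadratic in $g$, it now pays to spread the pruning over all the blocks.

### 3.3 Analysis

Suppose that $m\le n/200$ and $\varepsilon\le1/8$. Put $D=\lfloor n/(4m)\rfloor$ and write $x=(x_0,x_1,\dots,x_D)$, where $x_1,\dots,x_D$ have $4m$ bits each. Let $h=\lceil6m/(D\varepsilon)\rceil$, let $k$ be the least odd integer with $k\ge h/m$, and let $M=kh$. Let $q_0$ and $q_1$ be the probabilities that $M$ independent signs, of mean $0$ and $\varepsilon$ respectively, sum to at least $h$.

For each value of $x_0$, the learner calls Search$(x_0)$. For $i\le D$, Search$(x_0,\dots,x_{i-1})$ repeats the following steps $R=\lceil n/q_1\rceil$ times.

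1. Wait for $M$ samples with $a_{i+1}=\dots=a_D=0$. For each, store only $a_i$ and $b+\sum_{j<i}\langle a_j,x_j\rangle$.
2. For every $x_i$ whose agreements with the stored equations exceed its disagreements by at least $h$, call Search$(x_0,\dots,x_i)$.

A call on a complete candidate verifies it. The learner outputs the first candidate accepted.

**Theorem 3 (Upper Bound).** If $2^{n-m}\ge16n/\varepsilon^2$, then $S^*(m)=O\big(m^2/\varepsilon+m^3/(n\varepsilon^2)\big)$.

**Remarks**: (a) This improves on $m^2/\varepsilon^2$ by a factor of order $\min\{1/\varepsilon,n/m\}$. (b) All proofs are in Appendix A.

## 4 An Information-Theoretic Perspective

### 4.1 Setup

**Null Distribution.** The symbols $\mathbb P$ and $\mathbb E$ refer to the null experiment, in which the samples are uniform and independent of $X$. Inner products, norms and densities on $\mathcal Z$ use the uniform measure, whose expectation is $\mathbb E_z$. The functions $y_x$ are orthonormal and orthogonal to the constants. For a density $g$, put $\mathrm{KL}(g)=\mathbb E_z[g\ln g]$. We fix
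$$\mu=m/100,\qquad W=2^{\mu},\qquad K=2^{2\mu},\qquad G=2^{10\mu},\qquad T=2^{n-m+1}.$$

**Guessing Programs.** We replace the learner by a program that names candidates at a bounded rate.

**Definition 4 (Guessing Program).** A guessing program with $s$ bits is deterministic, has at most $2^s$ states, and reads $T$ samples. Its states are $V_0,\dots,V_T$. At time $\tau\ge1$ it *names* a set $C_\tau$ of at most $2^m$ candidates, determined by $\tau$ and $V_\tau$. Let $\alpha_r$ indicate that $X$ has not been named by time $r$. The program is *flat* if, for all $x,r,v$,
$$f_r(v,x):=\frac{P_x(V_r=v,\ \alpha_r=1)}{\mathbb P(V_r=v)}\le2K,\qquad\text{and}\qquad \mathbb P(\alpha_T=0)\le\frac1K. \tag{1}$$
Its *hit probability* $H$ is the probability that $X$ is named when the samples follow $P_X$.

**Remarks**: (a) Unreachable states are ignored. (b) Let $e_\tau(x)$ indicate that $\tau$ is the *last* time at which $x$ is named, and put $e_\tau=e_\tau(X)$. The function $e_\tau(\cdot)$ is determined by $V_\tau$ and the later samples. Moreover,
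$$\sum_\tau e_\tau(x)\le1,\qquad \sum_xe_\tau(x)\le2^m,\qquad \sum_\tau\mathbb E e_\tau\le1/K. \tag{2}$$

### 4.2 Analysis

**Proposition 5 (Reduction).** A learner with $S$ bits, $2^{n-m}$ samples and success probability $\delta$ yields a flat guessing program with $s=S+n$ bits and $\delta\le3H+2K2^{-n}$.

**Remarks**: The program names a candidate when its likelihood ratio exceeds $K$, and pauses when there are too many to name.

To bound $H$, we change the samples from null to real one at a time. A sample that has been forgotten by time $\tau$ has almost no effect on whether $X$ is named then. Lemma 13 shows that this remains true after summing over all samples and all times. The samples that are still remembered can be treated in two ways.

**Theorem 6 (First-Order Bound).** A flat guessing program with $s+4n\le3\mu^2/\varepsilon$ has $H\le3\cdot2^{-\mu}$.

**Remarks**: Informally, $O(s/m)$ samples are remembered, and each changes the likelihood by a factor of at most $1+\varepsilon$.

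**Theorem 7 (Second-Order Bound).** Let $N=\lfloor10^{-5}\mu^2/(\varepsilon^2n)\rfloor$, and suppose that $N\ge128n$. A flat guessing program with $s\le\mu N/2$ has $H\le3\cdot2^{-\mu}$.

**Remarks**: The remembered samples form a list of length at most $N$ with high probability. Outside a small set of candidates, their signs cancel down to $O(\sqrt{nN})$. The gain in log-likelihood is therefore $O(\varepsilon\sqrt{nN})$ rather than $\varepsilon N$.

Together with the algorithm, these bounds give our main result.

**Theorem 8 (Memory–Sample Tradeoff).** Under Assumption 2, put $\Phi=m^2/\varepsilon+m^3/(n\varepsilon^2)$. There is an absolute constant $c>0$ such that every learner with $2^{n-m}$ samples and at most $c\Phi$ bits succeeds with probability at most $2^{-m/200}$. If also $2^{n-m}\ge16n/\varepsilon^2$, then
$$S^*(m)=\Theta\!\left(\frac{m^2}{\varepsilon}+\frac{m^3}{n\varepsilon^2}\right).$$

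**Remarks**: (a) The two terms meet at $m=\varepsilon n$. (b) For noiseless labels, or any constant bias, $S^*(m)=\Theta(m^2)$.

**Corollary 9 (Optimality of Brute Force).** If $\varepsilon\ge2^{-o(n)}$, every learner with $o(n^2/\varepsilon^2)$ bits and constant success probability needs $2^{(1-o(1))n}$ samples.

## 5 Discussion

**(1) $1/\varepsilon$ versus $1/\varepsilon^2$.** The proof of Garg et al. (2021) charges $\varepsilon$ to each useful sample, whereas their conjecture reflects the $\varepsilon^2$ bits of information in a typical sample. Theorem 8 shows that both scalings occur. With a long enough stream, the learner can wait for atypically clean lists, and the first-order charge is then exact up to constants.

**(2) The value of memory.** Within the range of Theorem 8, $S$ bits save a factor of $2^{\Theta(\min\{\sqrt{\varepsilon S},\,(\varepsilon^2nS)^{1/3}\})}$ over brute force. For example, let $\varepsilon=n^{-1/4}$ and $m=n^{3/4}$. The optimal memory is $\Theta(n^{7/4})$, while enumeration with ordinary tests uses $\Theta(n^2)$.

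**(3) Beyond parities.** The lower bound uses only that the $y_x$ are orthonormal, sign-valued and of mean zero, and that a sample has $n+1$ bits. The algorithm also uses the linear structure.

## 6 Conclusion

We determined, up to constant factors, the memory needed to learn a noisy parity from a prescribed number of samples. The result has three limitations. It concerns a single pass, it does not identify the leading constants, and it excludes the smallest savings, where $m^2<C_0n\log(2n/\varepsilon)$.

## Appendix A. Lemmas & Proofs

### A.1 Lemmas

**Lemma 10 (Rare-Event Test).** With the parameters of Section 3.3, $M\le h^2/m+2h$, $q_0\ge2^{-m}/(M+1)$, and $q_1\ge2^{3m/D}q_0$.

*Proof.* The first claim follows from $k\le h/m+2$. Since $k$ is odd, the sum of the signs can equal $h$. The binary entropy of $(1+t)/2$ is at least $1-t^2$, so the standard bound on binomial coefficients gives $q_0\ge2^{-M/k^2}/(M+1)$. Here $M/k^2=h/k\le m$.

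Since $D\ge50$, we have $\varepsilon h\le m/4$ and hence $\varepsilon k\le1/2$. Every passing sequence therefore has likelihood ratio at least $e^{\varepsilon h-\varepsilon^2M}\ge e^{\varepsilon h/2}\ge2^{3m/D}$. ∎

**Lemma 11 (Truncated Densities).** Every density $g$ satisfies
$$\|\min(g,G)-1\|^2\le4G\,\mathrm{KL}(g),\qquad \mathbb E_z[g\mathbf 1_{g>G}]\le4\,\mathrm{KL}(g).$$

*Proof.* Pointwise, $(\min(g,G)-1)^2\le4G(\sqrt g-1)^2$ and $g\mathbf 1_{g>G}\le4(\sqrt g-1)^2$. Now use $\mathbb E_z(\sqrt g-1)^2\le\mathrm{KL}(g)$. ∎

**Lemma 12 (Forgetting Persists).** Let $\mathcal G_r\supseteq\dots\supseteq\mathcal G_u$ be $\sigma$-fields, and let $g_\tau$ be the conditional density of $z_r$ given $\mathcal G_\tau$. For every $z$,
$$\mathbb P\big(z_r=z,\ \min_{r\le\tau\le u}g_\tau(z)\le G\ \big|\ \mathcal G_u\big)\le G/|\mathcal Z|.$$

*Proof.* Let $E_\tau\in\mathcal G_\tau$ be the event that $\tau$ is the last time in $[r,u]$ with $g_\tau(z)\le G$. Conditioning on $\mathcal G_\tau$ gives $\mathbb P(z_r=z,E_\tau\mid\mathcal G_u)\le G\,\mathbb P(E_\tau\mid\mathcal G_u)/|\mathcal Z|$. Sum over these disjoint events. ∎

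**Lemma 13 (Total Effect of Forgotten Samples).** For each $r$, let $\mathcal G_{r,r}\supseteq\dots\supseteq\mathcal G_{r,T}$ be $\sigma$-fields independent of $X$, such that $\mathcal G_{r,\tau}$ determines $V_\tau$ and all later samples. Let $g_{r,\tau}$ be the conditional density of $z_r$ given $\mathcal G_{r,\tau}$, and put $I_{r,\tau}=\mathbb E\,\mathrm{KL}(g_{r,\tau})$. Let $d_{r,\tau}$ be $\mathcal G_{r,\tau}$-measurable functions on $\mathcal Z$. Suppose that

1. $\sum_{r\le\tau}I_{r,\tau}\le2^\mu$ for every $\tau$;
2. $d_{r,\tau}\ge\mathbb E[d_{r,u}\mid\mathcal G_{r,\tau}]$ for $r\le u\le\tau$;
3. $b_{r,\tau}:=1-\mathbb E\langle d_{r,\tau},1\rangle$ lies in $[0,5I_{r,\tau}]$;
4. $\mathbb E\|d_{r,\tau}-1\|\le(2^{11\mu}I_{r,\tau})^{1/2}$.

Then, for any $\mathcal G_{r,\tau}$-measurable weights $\omega_{r,\tau}(x)\in[0,2KW]$,
$$\sum_{r\le\tau}\mathbb E\big[\omega_{r,\tau}(X)\,e_\tau\,\langle d_{r,\tau},y_X\rangle\big]\le2^{-\mu}.$$

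*Proof.* For each $r$, partition $[r,T]$ into consecutive cells. The cell starting at $u$ has length $1+\lfloor(u-r)/G\rfloor$, and the last cell is truncated. There are at most $2nG$ cells, each at most twice as long as its predecessor.

For $\tau$ in the cell starting at $u$, first replace $d_{r,\tau}$ by $d_{r,u}$. By conditioning on $\mathcal G_{r,\tau}$ and using condition 2 and (2), this changes the term by at most $2KW2^{m-n}(b_{r,u}-b_{r,\tau})$. When we sum over $\tau$, the nonnegative decrement $b_{r,t}-b_{r,t+1}$ is counted at most $(t-r)/G$ times. Summation by parts bounds the total change by
$$2KW2^{m-n}G^{-1}\sum_{r\le t}b_{r,t}\le20\cdot2^{-6\mu}.$$

Now consider a cell of length $\ell$ starting at $u$. By (2), the sum of $\omega_{r,\tau}(x)e_\tau(x)$ over the cell is at most $2KW$, and it is nonzero for at most $2^m\ell$ values of $x$. Bessel's inequality gives $\sum_x\langle d_{r,u},y_x\rangle^2\le\|d_{r,u}-1\|^2$. Hence the cell contributes at most
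$$2KW\,2^{-n}\big(2^{m+11\mu}\,\ell\,I_{r,u}\big)^{1/2}.$$
By data processing, $I_{r,\tau}$ is nonincreasing in $\tau$. Comparing each cell with its predecessor gives $\sum_{\text{cells}}\ell I_{r,u}\le3\sum_\tau I_{r,\tau}$. Cauchy–Schwarz over all $r$ and all cells bounds the total by
$$2KW\,2^{-n}\big(2^{m+11\mu}\cdot2nGT\cdot3T2^\mu\big)^{1/2}=4\sqrt{6n}\;2^{-36\mu}.$$
The two bounds sum to at most $2^{-\mu}$. ∎

**The list of remembered samples.** The remaining lemmas assume the hypotheses of Theorem 7. Let $p=\mu/(6n)$, and give each time $r$ an independent *mark* $\xi_r\sim\mathrm{Bernoulli}(p)$. The program does not see the marks.

Let $g^\circ_{r,t}$ be the conditional density of $z_r$ given $(V_{r-1},V_t)$. Conditioning also on the samples and marks after $t$ does not change it. The *pool* at time $u$ is
$$\mathcal A_u=\{r\le u:\ g^\circ_{r,t}(z_r)>G\text{ for all }t\in[r,u]\}.$$
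It is determined by $z_1,\dots,z_u$.

We define *drop times* $\sigma_T,\dots,\sigma_1$ by backward induction. Given $\sigma_i$ for $i>r$, put, for $\tau\ge r$,
$$J_{r,\tau}=\{i\in(r,\tau]:\xi_i=1,\ \sigma_i>\tau\},\qquad O_{r,\tau}=\big(V_\tau,\ (i,z_i,\sigma_i)_{i\in J_{r,\tau}}\big).$$
Let $\mathcal G_{r,\tau}$ be generated by $V_{r-1}$, the record $O_{r,\tau}$, and all samples and marks after $\tau$. Let $g_{r,\tau}$ be the conditional density of $z_r$ given $\mathcal G_{r,\tau}$, and put
$$c_{r,\tau}=\min\big(J_{r,\tau}\cup\{\tau+1\}\big)-1.$$
Then $\sigma_r$ is the first $\tau\ge r$ at which
$$g_{r,\tau}(z_r)\le G\qquad\text{or}\qquad r\notin\mathcal A_{c_{r,\tau}}. \tag{3}$$
If there is no such time, $\sigma_r=T+1$. The *list* at time $\tau$ is $B_\tau=\{r\le\tau:\sigma_r>\tau\}$, and its marked part is $J_\tau=J_{0,\tau}$.

By induction, $\sigma_r$ is a function of $V_{r-1}$, $z_r$, and the samples and marks after $r$. This has the following consequences.

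- The record $O_{r,\tau}$ is a function of $V_r$ and the samples and marks after $r$.
- The fields $\mathcal G_{r,\tau}$ decrease in $\tau$, and $c_{r,\tau}$ is nondecreasing in $\tau$.
- If we fix the samples and expose the marks backward in time, then whether $r\in B_\tau$ is known before $\xi_r$ is exposed.

**Lemma 14 (The List Is Short).** For every $\tau$,
$$\mathbb E|B_\tau|\le N,\qquad \mathbb E\big[|B_\tau|\mathbf 1_{|B_\tau|>N}\big]\le10n/G.$$
Moreover, with probability at least $1-2^{-2n}$, every pool has at most $N$ elements.

*Proof.* Let $U$ count the times $r\le\tau$ outside $J_\tau$ with $g_{r,\tau}(z_r)>G$. By (3), $|B_\tau|\le U+|J_\tau|$.

For $r\in J_\tau$, let $\pi_r$ be the conditional probability of the realized value of $(\xi_r,\sigma_r)$, given $\mathcal G_{r,\tau}$ and $z_r$. Let $F$ be the event that all these probabilities are at least $2^{-4n}$. A union bound over times and values gives $\mathbb P(F^c)\le T(T+1)2^{-4n}\le2^{-2n}$.

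Condition on the samples and marks after $\tau$. Fix a value $o$ of $O_{0,\tau}$, with index set $J$, and let $o_r$ be the corresponding value of $O_{r,\tau}$. Let $\mathbb P^o$ be the law in which the samples indexed by $J$ are fixed to their values in $o$. Put
$$h_r(v)=\mathbb P^o(O_{r,\tau}=o_r\mid V_r=v).$$
In the next argument, $g_{r,\tau}$ and $\pi_r$ are evaluated at this fixed record.

For $r\in J$ we have $h_{r-1}(V_{r-1})=\pi_rh_r(V_r)$. For $r\notin J$, let $\bar h$ be the average of $h_r(V_r)$ over $z_r$, so that $g=g_{r,\tau}$ equals $h_r(V_r)/\bar h$. Put $q=\mathbb E_z[g\mathbf 1_{g>G}]$. A time in $J_\tau$ must be marked and have $g>G$, so $h_{r-1}(V_{r-1})\ge(1-pq)\bar h$. Since $\sqrt g\le(1+g)/2$ always, and $2^{4\mu}\sqrt g\le g/4$ when $g>G$,
$$\mathbb E_z\big[2^{4\mu\mathbf 1_{g>G}}\sqrt g\,\big]\le1-q/4\le\sqrt{1-pq}.$$
Therefore
$$\sqrt{h_r(V_r)}\ \prod_{i\le r,\ i\notin J}2^{4\mu\mathbf 1\{g_{i,\tau}(z_i)>G\}}\prod_{i\le r,\ i\in J}2^{-2n}\,\mathbf 1\{\pi_i\ge2^{-4n}\}$$
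is a supermartingale under $\mathbb P^o$ that starts at a value at most $1$. We set it to zero permanently once $h_r(V_r)=0$. It follows that
$$\mathbb E\big[\mathbf 1_{O_{0,\tau}=o}\,\mathbf 1_F\,2^{4\mu U-2n|J|}\big]\le|\mathcal Z|^{-|J|}.$$
There are at most $2^{s+2nj}|\mathcal Z|^j$ records with $|J|=j$. Summing gives
$$\mathbb E\big[\mathbf 1_F\,2^{4\mu U-5n|J_\tau|}\big]\le2^{s+1}.$$
Exposing the marks backward also gives $\mathbb E\,2^{|J_\tau|-2p|B_\tau|}\le1$.

Apply $(\log Y-10\mu)_+\le Y/G$ to these two bounds. We obtain nonnegative $Z_1,Z_2$, each of mean at most $1/G$, such that on $F$,
$$4\mu U\le s+1+10\mu+5n|J_\tau|+Z_1,\qquad |J_\tau|\le2p|B_\tau|+10\mu+Z_2.$$
Since $4\mu\le n$ and $12np=2\mu$, these imply
$$|B_\tau|\le\frac{s}{2\mu}+31n+Z\le\frac N2+Z,\qquad Z=Z_1+3nZ_2+T\mathbf 1_{F^c}.$$
We have $\mathbb EZ\le5n/G$, which proves the first two claims.

The same supermartingale, with $p=0$ and the record consisting of $V_u$ alone, gives $\mathbb E\,2^{4\mu|\mathcal A_u|}\le2^s$. Markov's inequality and a union bound over $u$ prove the last claim. ∎

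**Lemma 15 (Dropped Samples Are Forgotten).** The functions
$$d_{r,\tau}(z)=|\mathcal Z|\,\mathbb P(z_r=z,\ \sigma_r\le\tau\mid\mathcal G_{r,\tau})$$
satisfy conditions 1–4 of Lemma 13.

*Proof.* Condition all mutual informations on the samples and marks after $\tau$. Then
$$I_{r,\tau}=I(z_r;O_{r,\tau}\mid z_{<r})\le I(z_r;O_{0,\tau}\mid z_{<r}).$$
By the chain rule, the sum over $r$ is at most the entropy of $O_{0,\tau}$. This is at most $s+1+4n\,\mathbb E|J_\tau|\le2^\mu$, which gives condition 1. Condition 2 holds because the events $\{\sigma_r\le\tau\}$ increase. For condition 3, (3) and Lemma 11 give $b_{r,\tau}=\mathbb P(\sigma_r>\tau)\le4I_{r,\tau}$.

For condition 4, we bound the two causes of a drop in (3). By Lemma 12, the first contributes at most $G$ to $d_{r,\tau}(z)$. If the second has occurred by time $\tau$, then $r\notin\mathcal A_{c_{r,\tau}}$.

Let $\mathbb P'$ denote probability given $V_{r-1}$ and the samples and marks after $\tau$. A value $o$ of $O_{r,\tau}$ determines $c=c_{r,\tau}$, and $O_{r,\tau}=o$ implies $O_{c,\tau}=o$. The latter event depends only on $V_c$ and the samples and marks after $c$. Lemma 12, applied to $g^\circ$, thus gives
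$$\mathbb P'(z_r=z,\ r\notin\mathcal A_c,\ O_{r,\tau}=o)\le G\,\mathbb P'(O_{c,\tau}=o)/|\mathcal Z|.$$
Hence $d_{r,\tau}\le G+Y$, where $Y=G\,\mathbb P'(O_{c,\tau}=o)/\mathbb P'(O_{r,\tau}=o)$ is evaluated at the realized $o$. Over the records with a given $c$, the probabilities $\mathbb P'(O_{c,\tau}=o)$ sum to at most $\mathbb P'(c+1\in J_\tau)$ if $c<\tau$, and to at most $1$ if $c=\tau$. Therefore $\mathbb EY\le G(1+N)$.

Write $d=d_{r,\tau}$ and $g=g_{r,\tau}$. Where $g\le G$, we have $d=g$. Elsewhere $d\le\min(g,G+Y)$, so $(d-1)^2\le(G+Y)g$. Lemma 11 gives $\|d-1\|^2\le(8G+4Y)\,\mathrm{KL}(g)$. Condition 4 follows by Cauchy–Schwarz. ∎

**Lemma 16 (Few Candidates Agree with the List).** On an extension of the probability space there is a set $\mathcal E\subseteq\mathbb F_2^n$, independent of $X$, with $\mathbb E|\mathcal E|\le4N^2T\,2^{21\mu}$ and the following property. For each $\tau$, with probability at least $1-2^{-n}$, either $|B_\tau|>N$ or
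$$\sum_{r\in B_\tau\cap I}y_x(z_r)\le34\sqrt{nN}\qquad\text{for every }x\notin\mathcal E\text{ and every interval }I.$$

*Proof.* **The procedure.** Give each $r$ with $\sigma_r>r$ a *scale* $\ell_r$, the least power of two that is at least $\sigma_r-r$. There are at most $n+1$ scales, and $r\in B_\tau$ implies $\tau-r<\ell_r$. An *expert* is a pair $(x,\pm)$, and its gain on $z$ is $\pm y_x(z)$.

We use layers with parameters $(N_0,p_0)=(N,1)$ and $(N_k,p_k)=(4^{1-k}pN,\,p)$ for $k\ge1$. Only the layers with $p_kN_k\ge4n$ are kept. Put $\eta_k=\sqrt{n/(p_kN_k)}\le1/2$. For each pair $(r,k)$, toss one independent coin with heads probability $p_k$. The same coins are used for all $\tau$.

Suppose that $|B_\tau|\le N$. Each layer starts with weight $2^{-n-1}$ on every expert. Process $B_\tau$ in increasing order, offering each $r$ to layers $0,1,\dots$ until one accepts it.

- An expert is *light* for an offer if its weight in that layer is at most $2^{-21\mu}/\ell_r$.
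- The layer accepts $r$ if the weighted sum of the light experts' gains on $z_r$ is at most $1/N$.
- If layer $k$ accepts and the coin $(r,k)$ is heads, it *updates*. It multiplies each light weight by $1+\eta_k\cdot\text{gain}$, and adds to $\mathcal E$ the candidates of all experts that are not light.

The total weight of a layer stays at most $2$. For any fixed weights of total at most $2$, orthonormality and Chebyshev's inequality show that a uniform sample offered with scale $\ell$ is rejected with probability at most
$$\frac{2N^22^{-21\mu}}{\ell}\le\frac{2^{-20\mu}}{(n+1)\ell}. \tag{4}$$

**The size of $\mathcal E$.** An update at $r$ adds at most $2\cdot2^{21\mu}\ell_r$ candidates, and these are determined by $B_\tau\cap[1,r]$. As $\tau$ varies, these prefixes form a decreasing chain, so at most $N$ of them occur. Since $\sum_r\ell_r\le2\sum_\tau|B_\tau|$, Lemma 14 gives the stated bound.

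**Rejections in layer 0.** Assume that all pools have at most $N$ elements. Call an element of $B_\tau$ an *anchor* if it is marked or is rejected by layer 0, and count $\tau+1$ as an anchor too. If $i$ is the first anchor after $r\in B_\tau$, then $r\le i-1\le c_{r,\tau}$. By (3), $r\in\mathcal A_{i-1}$.

Describe the list by giving, for each element in order, its scale, its mark, and one of the following:

- for a rejected element, the lag $\tau-r<\ell_r$;
- for an accepted element, its rank in $\mathcal A_{i-1}$.

Apart from the lags, there are at most $N^{2N}$ descriptions.

Fix a full description and one of its rejected times $r$. Decoding backward from $r$ recovers all earlier elements, and uses only pools from before time $r$. The weights with which $z_r$ is tested are therefore functions of $z_{<r}$. Descriptions that produce total weight above $2$ can be discarded at that point. So (4) applies to the rejected times in succession. Summing over the lags, the probability of more than $N_1=pN$ rejections is at most
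$$N^{2N}2^{-20\mu pN}\le N^{-N},$$
because $\mu^2\ge n\log N$ by Assumption 2.

**Rejections in later layers.** Suppose that layer $k\ge1$ receives at most $N_k$ offers. Acceptance of $r$ is decided before the coin $(r,k)$ is used. Hence, except with probability $2^{-3n}$, the layer makes at most $2pN_k+3n\le3pN_k$ updates.

There are at most $2^{6npN_k}=2^{\mu N_k}$ choices for the times and scales of these updates. For a fixed choice, the weights before time $r$ depend only on $z_{<r}$. Apply (4) and sum over the scales and lags of the rejected elements. For this choice, at least $N_k/4$ rejections occur with probability at most $2^{-5\mu N_k}$. Thus, except with a further probability $2^{-4\mu N_k}$, the layer rejects at most $N_{k+1}$ elements.

**The gain in each layer.** Fix an expert, and let $\gamma_r$ be its gain on $z_r$. For a prefix of the elements accepted by layer $k$, let $\Sigma$ be the sum of the $\gamma_r$, and let $\Pi$ be the product of $1+\eta_k\gamma_r$ over the updates.

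We have $(1+\eta_k\gamma_r)^{-1}\le1-\eta_k\gamma_r+2\eta_k^2$. The maximal inequality for nonnegative supermartingales, applied to the coins, shows that except with probability $2^{-3n}$, every prefix satisfies
$$\Pi^{-1}\le2^{3n}\exp\big(-p_k\eta_k\Sigma+2p_k\eta_k^2N_k\big).$$
Take a union bound over the experts. An expert with $x\notin\mathcal E$ is light at every update, so its weight is $2^{-n-1}\Pi\le2$. Consequently,
$$\Sigma\le\frac{3n}{p_k\eta_k}+2\eta_kN_k=5\sqrt{nN_k/p_k}.$$

These bounds sum to at most $15\sqrt{nN}$. The elements rejected by every layer number at most $\min\{pN,4n/p\}\le2\sqrt{nN}$. Using both signs, every prefix of $B_\tau$ has a sum of absolute value at most $17\sqrt{nN}$. An interval is a difference of two prefixes. There are at most $1+\log N$ layers, and all the failure probabilities sum to at most $2^{-n}$. ∎

### A.2 Proofs

**Proof of Theorem 3.** If $m>n/200$, store $\lceil16n/\varepsilon^2\rceil$ samples and verify every candidate on them. This uses $O(n^2/\varepsilon^2)=O(m^3/(n\varepsilon^2))$ bits, and fails with probability at most $2^ne^{-2n}$.

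Otherwise, use the learner of Section 3.3. If $\varepsilon>1/8$, first flip labels at random to reduce the bias to $1/8$, which affects only constants.

A correct prefix passes a test with probability $q_1$, and any other prefix passes with probability $q_0$. By Lemma 10, the expected number of calls made directly by one call is at most
$$R(2^{4m}q_0+q_1)\le2(n+1)2^{4m-3m/D}\le2^{4m-2m/D}.$$
Here we used $m/D\ge4m^2/n\ge\log(2n+2)$. The expected number of verifications is therefore at most $2^{n-2m}$.

The expected number of calls that test block $i$ is at most $2^{n-4m(D-i+1)}$, and each reads $RM2^{4m(D-i)}$ samples in expectation. Since $R\le(n+1)(M+1)2^m$, the expected total number of samples is $\mathrm{poly}(n/\varepsilon)\,2^{n-2m}\le2^{n-m}/10$. By Markov's inequality, the sample budget is exceeded with probability at most $1/10$.

A call on a correct prefix fails to reach its correct extension with probability at most $e^{-n}$. Some verification within the budget errs with probability at most $2^ne^{-2n}$. Hence the learner succeeds with probability at least $2/3$.

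The recursion stores $D$ lists of $M(4m+1)$ bits each, and $O(n)$ bits of candidates and counters. Since $h=O(m/(D\varepsilon))$, the memory is
$$O(Dh^2+Dhm+n)=O\!\left(\frac{m^2}{D\varepsilon^2}+\frac{m^2}{\varepsilon}\right).$$
The claim follows from $D\ge n/(8m)$. ∎

**Proof of Proposition 5.** Fix the learner's randomness. A state of the guessing program is a learner state together with the number of samples fed to it. We define the program by induction on time. Put
$$a_\tau(v,x)=\frac{P_x(V_\tau=v,\ x\text{ is not named before }\tau)}{\mathbb P(V_\tau=v)}.$$
If at most $2^m$ candidates have $a_\tau(v,x)>K$, the program names them all and feeds the next sample to the learner. Otherwise it names $2^m$ of them and *pauses*, ignoring the next sample. A finished learner stays in its final state. Nothing is named at time $0$, since $a_0=1$.

By induction, $a_\tau\le2K$. Indeed, a feeding step starts from ratios at most $K$ and multiplies them by at most $2$. A pause does not increase them, and merging states averages them. This proves the first condition in (1).

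Every named candidate has ratio above $K$, so
$$H\ge K2^{-n}\,\mathbb E\sum_\tau|C_\tau|.$$
As $H\le1$, this proves the second condition in (1).

Under the real law, the expected number of pauses made before $X$ is named is at most $2K2^{-m}\,\mathbb E\sum_\tau|C_\tau|\le2H2^{n-m}$. If the learner is unfinished at time $T$, there have been more than $2^{n-m}$ pauses. So the probability that the learner is unfinished and $X$ is unnamed is at most $2H$. By (1), the probability that it finishes correctly with $X$ unnamed is at most $2K2^{-n}$.

Each pause is decided before the ignored sample is seen, so the learner receives independent samples from $P_X$. Adding the probability $H$ that $X$ is named gives the claim. ∎

**Proof of Theorem 6.** Write $y_r=y_X(z_r)$. Let $L_r=\prod_{i\le r}(1+\alpha_{i-1}\varepsilon y_i)$ be the likelihood ratio, stopped when $X$ is first named. Then
$$H=\mathbb E[L_T(1-\alpha_T)]=\sum_\tau\mathbb E[L_\tau e_\tau],\qquad \mathbb E[L_r\alpha_r\mid V_r,X]=f_r(V_r,X). \tag{5}$$

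In this proof, $\mathcal G_{r,\tau}$ is generated by $V_{r-1}$, $V_\tau$ and the samples after $\tau$. Let $g_{r,\tau}$ be the corresponding conditional density of $z_r$. Put
$$\beta=\frac{2\varepsilon}{\ln G},\qquad w_{r,\tau}=\mathbb P(V_\tau\mid V_r)^{-\beta},$$
where the transition probability is evaluated at the realized states. Then $w_{\tau,\tau}=1$ and $w_{r,\tau}=w_{r-1,\tau}\,g_{r,\tau}(z_r)^{-\beta}$. We also have $\mathbb E\,w_{r,\tau}^{1/\beta}\le2^s$ and $\beta(s+4n)\le\mu$, so
$$\mathbb E(w_{r,\tau}-W)_+\le W\,\mathbb E(w_{r,\tau}/W)^{1/\beta}\le W2^{-4n}. \tag{6}$$

Let $\psi(g)=\min(g,G)^{1-\beta}$. For $g\ge0$ and $|t|\le\varepsilon$,
$$g^{1-\beta}(1+t)\le(1-\beta)g+\beta+t\,\psi(g).$$
For $g\le G$ this is the weighted AM–GM inequality. For $g>G$ it follows from $(1+\varepsilon)G^{-\beta}\le e^{-\varepsilon}\le1-\beta$.

Apply this inequality when averaging over $z_r$, given $X$, $z_{<r}$ and $\mathcal G_{r,\tau}$. Using (5), we get
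$$\mathbb E\big[(L_rw_{r,\tau}-L_{r-1}w_{r-1,\tau})e_\tau\big]\le\varepsilon\,\mathbb E\big[f_{r-1}(V_{r-1},X)\,w_{r-1,\tau}\,e_\tau\,\langle\psi(g_{r,\tau}),y_X\rangle\big]. \tag{7}$$

We check Lemma 13 for $d_{r,\tau}=\psi(g_{r,\tau})$. Condition 1 holds because the chain rule gives $\sum_rI_{r,\tau}\le s$. Condition 2 is Jensen's inequality, since $\psi$ is concave. Condition 3 follows from $\mathbb E_z\psi(g)\le1$, the inequality $g-\psi(g)\le\beta g\ln g+g\mathbf 1_{g>G}$, and Lemma 11. Condition 4 follows from $|\psi(g)-1|\le|\min(g,G)-1|$ and Lemma 11.

Sum (7) over $r\le\tau$. The left side telescopes to $H-\sum_\tau\mathbb E[w_{0,\tau}e_\tau]$. In both remaining sums, replace each $w$ by $\min(w,W)$. By (6), this costs at most $(T+2KT^2)W2^{-4n}\le2^{-\mu}$. Now (2) and Lemma 13 give
$$H\le W/K+2^{-\mu}+2^{-\mu}=3\cdot2^{-\mu}.\qquad∎$$

**Proof of Theorem 7.** We use the marks and lists of Appendix A.1. Put $\theta=\varepsilon/p$. The hypothesis $N\ge128n$ gives $\theta\le1/20$. We give marked samples bias $\theta$ and unmarked samples bias $0$, by setting
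$$L_r=\prod_{i\le r}(1+\alpha_{i-1}\theta\xi_iy_i).$$
Averaging over the marks shows that (5) still holds.

Set $w_{\tau,\tau}=1$. Define $w_{r-1,\tau}$ by clipping $w_{r,\tau}(1+\theta y_r\mathbf 1_{r\in J_\tau})$ to $[1,W]$. Let $\chi_{r,\tau}$ indicate an *overflow*, meaning that the unclipped value exceeds $W$. The weight $w_{r,\tau}$ is a function of $X$ and $O_{r,\tau}$. Put
$$Q_{r,\tau}=L_r(\alpha_rw_{r,\tau}+1-\alpha_r).$$
Then $Q_{\tau,\tau}=L_\tau$ and $Q_{0,\tau}\le W$. Moreover,
$$Q_{r,\tau}-Q_{r-1,\tau}\le L_{r-1}\alpha_{r-1}\big(\theta\xi_ry_r\mathbf 1_{\sigma_r\le\tau}\,w_{r,\tau}+W\chi_{r,\tau}\big). \tag{8}$$
If $\alpha_{r-1}=0$, both sides vanish. Otherwise $Q_{r,\tau}\le L_{r-1}(1+\theta\xi_ry_r)w_{r,\tau}$, and (8) follows by considering $r\in J_\tau$ and $r\notin J_\tau$ separately.

Multiply (8) by $e_\tau$, take expectations, and sum over $r\le\tau$. Apart from $L_{r-1}\alpha_{r-1}$, the factors depend on the samples and marks before $r$ only through $V_{r-1}$. We may therefore replace $L_{r-1}\alpha_{r-1}$ by $f_{r-1}(V_{r-1},X)$. In the first term, $\xi_r$ is independent of the other factors, so that term becomes
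$$\varepsilon\,\mathbb E\big[f_{r-1}(V_{r-1},X)\,w_{r,\tau}\,e_\tau\,\langle d_{r,\tau},y_X\rangle\big],$$
with $d_{r,\tau}$ as in Lemma 15. Lemma 13 and (2) give
$$H\le\frac WK+2^{-\mu}+2KW\sum_\tau\mathbb E\Big[e_\tau\sum_{r\le\tau}\chi_{r,\tau}\Big]. \tag{9}$$

It remains to bound the overflows. There are at most $|B_\tau|$ of them at time $\tau$. If there is one, then some interval $I$ satisfies
$$\Lambda_I:=\prod_{r\in B_\tau\cap I}(1+\theta\xi_ry_r)>W.$$
Fix $X$ and the samples, and expose the marks backward. Since $20\theta\le1$,
$$\mathbb E_{\xi_r}(1+\theta\xi_ry_r)^{20}\le\exp\big(20\varepsilon y_r+400\varepsilon^2/p\big).$$
For each $j\le N$, apply the maximal inequality starting from the $j$th latest element of $B_\tau$. Except with probability $N/G$, if $|B_\tau|\le N$ then every interval satisfies
$$\ln\Lambda_I\le\frac{\ln G}{20}+\varepsilon\sum_{r\in B_\tau\cap I}y_r+\frac{20\varepsilon^2N}{p}.$$
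Suppose also that $X\notin\mathcal E$ and that the conclusion of Lemma 16 holds. Since $\varepsilon^2nN\le10^{-5}\mu^2$, the right side is at most
$$\tfrac12\mu\ln2+0.11\mu+0.002\mu<\ln W,$$
so there is no overflow.

Collecting the exceptional events with (2) and Lemmas 14 and 16, the sum in (9) is at most
$$N2^{-n}\,\mathbb E|\mathcal E|+T2^{m-n}\Big(\frac{10n}{G}+N2^{-n}+\frac{N^2}{G}\Big)\le2^{-9\mu}.$$
Since $KW=2^{3\mu}$, (9) gives $H\le3\cdot2^{-\mu}$. ∎

**Proof of Theorem 8.** Apply Proposition 5, so that $s\le c\Phi+n$. Let $N$ be as in Theorem 7.

If $N<128n$, then $m/(n\varepsilon)$ is bounded by an absolute constant, and $\Phi=O(m^2/\varepsilon)$. For small $c$, Assumption 2 gives $s+4n\le3\mu^2/\varepsilon$, and Theorem 6 applies.

If $N\ge128n$, then $m\ge n\varepsilon$, and $\Phi\le2m^3/(n\varepsilon^2)=O(\mu N)$. For small $c$ we have $s\le\mu N/2$, and Theorem 7 applies.

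In both cases the success probability is at most $9\cdot2^{-\mu}+2K2^{-n}\le2^{-m/200}$. Theorem 3 supplies the upper bound. ∎

**Proof of Corollary 9.** Fix $\delta\in(0,1)$ and put $m=\lfloor\delta n\rfloor$. For large $n$, Assumption 2 holds and the learner has at most $cm^3/(n\varepsilon^2)$ bits. By Theorem 8, it needs more than $2^{(1-\delta)n}$ samples. ∎
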